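# The Relaxed Incremental Push-Relabel Algorithm Takes Θ(n|V|²|E|) Operations for n Adaptations in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of adaptation in the Relaxed Incremental Push-Relabel (RIPR) algorithm, proposed by Hong and Prasanna for data gathering in sensor networks. They bounded its cost over $n$ capacity changes by $O(n^2|V|^2|E|)$ basic operations and left open whether the dependence on $n$ is linear. We show that the worst case is $\Theta((n+1)|V|^2|E|)$ at every edge density.

We also limit what can be gained by tuning the algorithm. Suppose that nodes scan their links in an order given with the input, and that $n\ge 5|V|$. We construct instances with polynomial capacities on which *every* schedule needs $\Omega(n|V||E|)$ pushes, which is optimal for dense graphs. On the same instances, the synchronous schedule with one operation per node per slot needs $\Omega(n|V|^2|E|)$ pushes. A second construction uses one fixed asynchronous schedule. It forces $\Omega((n+1)|V|^2|E|)$ operations for *every* choice of links, push amounts and valid heights, although only one link changes, between capacities 0 and 1.

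## 1 Introduction

The rate at which a sensor network can deliver data to its base station depends on link bandwidths and energy budgets, and both vary during operation. Hong and Prasanna [8] reduced several data gathering problems to maximum flow and designed the RIPR algorithm to follow such variations. When a capacity changes, RIPR keeps its flow and its node heights. It raises the source, saturates the links leaving the source, and resumes the push and relabel operations of Goldberg and Tarjan [7]. No global restart is needed.

In [8], RIPR is shown to perform $O(n^2|V|^2|E|)$ operations over $n$ changes. The simulations there suggest linear growth in $n$, and a better bound is left open. In this paper, we determine how far the bound can be improved. RIPR does not specify which active node acts next (the *schedule*) or which link that node uses (the *link rule*), so we also examine each of these choices. The results are as follows.

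1. Every execution has $O((n+1)|V|^2|E|)$ operations (Theorem 1).
2. For suitable fixed link orders and $n\ge5|V|$, every schedule needs $\Omega(n|V||E|)$ saturating pushes. This includes centralized schedules that know all future changes, and it is tight on dense graphs. If all active nodes perform one operation per time slot, the cost is $\Omega(n|V|^2|E|)$ (Theorem 2).
3. For $n\ge5|V|$, under a suitable schedule and link order, the last change alone can cost $\Omega(n|V|^2|E|)$ (Theorem 3). Hence no function of the network size bounds the response to one change.
4. Under a suitable asynchronous schedule, every link rule needs $\Omega((n+1)|V|^2|E|)$ operations, for every $n\ge0$. Partial pushes, free global relabeling and restarting after each change do not help (Theorem 4).

Worst cases of the static algorithm have been studied before. In [3], Cheriyan and Maheshwari show that the bounds for the generic, FIFO and highest-label versions are tight (see also [1]). In [10], Martel gives an $\Omega(|V||E|)$ time bound for FIFO on unit capacity networks. These examples treat one run under a particular selection rule. We borrow the device of sending many small amounts separately down a long path [3]. We also use Zadeh's idea of sending flow back and forth through a dense bipartite graph, toward exits at increasing distances from the sink [12]. The network of Section 5 is a close relative of his.

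Changing capacities have also received attention. In [6], a sequence of problems is solved in about the time of one, provided that source capacities only increase and sink capacities only decrease. An asynchronous dynamic push-relabel algorithm is evaluated in [9], and warm starts from a predicted flow are analyzed in [5]. In [11], combinatorial algorithms are shown to need $|V|^{2-o(1)}$ amortized time per update on dense graphs, assuming the combinatorial 4-clique hypothesis. That reduction, like our Section 4, drives a fixed graph by adding capacity at the source and the sink. Our bounds are larger and unconditional, but they concern only push-relabel methods.

Two difficulties separate our setting from the static examples. RIPR never resets its heights, so a hard instance must return to a hard state after use. Also, a bound for all schedules must prevent the scheduler from using leftover excess to raise nodes cheaply. We handle both with a network in which a single body of excess performs every relabel, along a walk that the schedule cannot alter. This also gives a lower bound for all selection rules of the static algorithm, with given link orders and exact initial heights (Corollary 1).

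Section 2 describes the algorithm and the execution model. Section 3 proves the upper bounds. Section 4 treats arbitrary schedules, and Section 5 treats arbitrary link rules. Section 6 concludes.

## 2 The Algorithm and the Execution Model

### 2.1 The RIPR Algorithm

We use the flow problem for which the bound of [8] is stated. The input is a directed graph $G(V,E)$ with source $s$, sink $r$ and capacities $c_{uv}\ge0$. The set $E$ contains every link whose capacity is ever positive, and we assume $|E|\ge|V|-1$.

The algorithm maintains integer heights $h(u)$ and a function $f$ with $f(u,v)=-f(v,u)\le c_{uv}$. The *excess* of $u$ is $e(u)=\sum_v f(v,u)$. A node $u\ne s,r$ is *active* if $e(u)>0$. Negative excess is allowed. A link $(u,v)$ is *residual* if $c_f(u,v)=c_{uv}-f(u,v)>0$, and *admissible* if in addition $h(u)>h(v)$.

1. *Initialization.* Set $h(s)=|V|$ and all other heights to 0. Starting from zero flow, saturate the links leaving $s$.
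2. *Push.* An active node $u$ sends $\min(e(u),c_f(u,v))$ over an admissible link $(u,v)$. The push is *saturating* if the link ceases to be residual.
3. *Relabel.* An active node $u$ with no admissible link sets $h(u)=1+\min\{h(v):c_f(u,v)>0\}$.
4. *Adaptation.* A change is *effective* if it increases the capacity of a saturated link, or lowers a capacity below the flow on the link. In the latter case the flow is cut to the new capacity. After an effective change, $h(s)$ increases by $\Lambda$ and all links leaving $s$ are saturated. Other changes trigger no action.

The description in [8] has $\Lambda=3|V|$, and the analysis there has $\Lambda=2|V|$. Our results hold for both. Pushes and relabels are the *basic operations*, and $n$ denotes the number of changes.

### 2.2 Schedules and Link Rules

A schedule selects the active node that performs the next operation. It may use any information. Two schedules are of special interest.

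- In the *slotted schedule*, each node active at the start of a slot performs one operation in that slot. We order these operations by increasing height, so that flow received in a slot is not forwarded before the next one. This models synchronous nodes that transmit once per slot.
- In the *FIFO schedule*, each node active at the start of a pass operates until it becomes inactive or is relabeled.

We count only slots and passes in which some node acts.

With *fixed link orders*, each node has a list of its neighbors, given with the input, and pushes on the first admissible link. The usual current-edge implementation of push-relabel [7] makes this choice.

A lower bound holds *at every density* if, for all integers $2\le N\le M\le N^2$, it holds on a graph with $|V|=\Theta(N)$ and $|E|=\Theta(M)$. All implied constants are absolute. In our lower bounds, a change is made only when no node is active.

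## 3 A Bound Linear in the Number of Adaptations

The first two lemmas are essentially Lemmas 4, 8 and 9 of [8]. We include short proofs.

**Lemma 1.** *At all times, $h(u)\le h(s)+|V|\le(3n+2)|V|$ for every node $u$.*

**Proof:** Divide the execution at the effective changes. By induction, no height exceeds $h(s)$ at the start of a part. A node that is higher than $s$ has therefore been relabeled in the current part, so its excess is nonnegative. Every residual link leaving it descends by at most 1. Indeed, this holds just after a relabel, and a link that becomes residual later in the part leads to a higher node.

Suppose that a relabel puts $u$ above $h(s)+|V|$. Some integer between $h(s)$ and $h(u)$ is then the height of no node. The set $W$ of nodes above this value has positive total excess, so some link carries positive flow into $W$. The reverse of this link is residual and descends by at least 2, a contradiction. □

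**Lemma 2.** *The total increase of all heights is $O((n+1)|V|^2)$. The number of saturating pushes is $O((n+1)|V||E|)$.*

**Proof:** Heights never decrease, so the first claim follows from Lemma 1. Between two saturating pushes from $u$ to $v$, there is a capacity change or a push from $v$ to $u$. In the latter case, $h(u)$ increases between the two saturating pushes. □

The second factor of $n$ in [8] arises from using heights as a potential. We use the *rank* $\rho(u)$, the number of distinct heights smaller than $h(u)$, which is always less than $|V|$. Cheriyan and Mehlhorn [4] use a similar count to analyze the highest-label rule.

**Theorem 1.** *Consider any execution of RIPR with $n$ changes and any link rule.*

*(a) It has $O((n+1)|V|^2|E|)$ basic operations.*

*(b) Under the slotted schedule, it has $O((n+1)|V||E|)$ slots.*

*(c) Under the FIFO schedule, it has $O((n+1)|V|^3)$ basic operations.*

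**Proof:** A relabel that raises $u$ by $\delta$ increases $\rho(u)$ by at most $\min(\delta,|V|)$, and every other rank by at most 1.

Let $\Phi$ be the sum of the ranks of the active nodes. A relabel increases $\Phi$ by at most $2|V|$, and a saturating push by at most $|V|$. The initialization and each change increase it by at most $|V|^2$. A non-saturating push deactivates a node and can activate only a node of smaller rank, so it decreases $\Phi$. Lemma 2 now gives (a).

Let $\Psi$ be the largest rank of an active node, or 0 if there is none. Pushes do not increase $\Psi$, a relabel by $\delta$ adds at most $\delta$, and a change adds at most $|V|$. The total increase is therefore $O((n+1)|V|^2)$.

A slot with no change, relabel or saturating push deactivates all the highest active nodes, and hence decreases $\Psi$. This gives (b). A FIFO pass with no change or relabel also decreases $\Psi$. Thus there are $O((n+1)|V|^2)$ passes, each with at most $|V|$ non-saturating pushes. This gives (c). □

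## 4 Lower Bounds for Every Schedule

In this section, we construct a network that can be driven repeatedly through a cycle of nine capacity changes. Each cycle forces $\Omega(|V||E|)$ saturating pushes, whatever the schedule.

### 4.1 The Network

Fix integers $w\ge1$, $D\ge3$ and $k\ge2$, and put
$$g=w(D-2),\qquad q=wg.$$
Each node other than $s$ and $r$ has a fixed *level*.

- *Side $a$* consists of a *collector* $y_a$ of level 1 and $w$ *columns*. Column $i$ has nodes $a_{i,2},\dots,a_{i,D}$, where $a_{i,d}$ has level $d$. Its *foot* is $a_{i,2}$ and its *top* is $a_{i,D}$.
- *Side $b$* is defined in the same way, with nodes $y_b$ and $b_{i,d}$.
- The *hub* $x$ has level $D+1$.
- The *ramp* has nodes $v_1,\dots,v_{2k+1}$, where $v_j$ has level $j$.

The links are listed below.

| Type | Links | Capacity |
|---|---|---|
| Wide | In both directions: between consecutive nodes of a column or of the ramp, between each foot and the collector of its side, and between each top and the hub | Never reached |
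| Chord | $(a_{i,d},b_{j,d+1})$ for $1\le i,j\le w$ and $2\le d<D$ | 1 |
| Drain | From each foot of $a$ to $v_3,v_5,\dots,v_{2k+1}$, and from each foot of $b$ to $v_3,v_5,\dots,v_{2k-1}$ | $g$ |
| Exit | $(y_a,r)$, $(y_b,r)$, $(v_1,r)$ | Initially 0 |
| Entrance | $(s,u)$ for all $u\ne s,r$ | Initially 0 |

Each column meets $g$ chords, and there are $q$ chords in all. The tops of side $a$ meet no chord. A wide link is an *up link* or a *down link* according to the levels of its ends. Up links start with capacity 0 and are made wide in Lemma 3.

Each link is listed at both of its ends, in the following orders.

- At a column node: chords, up link, drains, down link.
- At a ramp node: exit, drains, up link, down link.
- At a collector: exit, then the feet by column number.
- At the hub: the tops of $a$, then the tops of $b$, by column number.

The link to $s$ always comes last. Remaining ties are arbitrary.

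To *open* an exit by $m$ is to increase its capacity by $m$. To *inject* $m$ at $u$ is to increase the capacity of $(s,u)$ by $m$. The source will always be the highest node, as we verify in Theorem 2. No flow returns to it, so all entrances stay saturated. An injection therefore adds exactly $m$ to $e(u)$, and no other change moves any flow.

The network is in *state $C(\beta)$* if the following hold:

- No node is active, and all entrances and exits are saturated.
- All chords and drains are empty, and all up links are wide.
- Every node other than $s,r$ has height $\beta$ plus its level, except that the hub may be 2 lower.

**Lemma 3.** *There is a sequence of at most $4|V|$ capacity increases that produces $C(0)$ under every schedule.*

**Proof:** Treat the ramp, side $b$, side $a$ and the hub in this order, each by increasing level. To treat $u$, open by 1 the exit below it, using that of $y_a$ for the hub, and inject 1 at $u$.

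Every residual link leaving $u$ leads to $s$, to $r$, or to a node already treated. The lowest of these has height one less than the level of $u$, so $u$ is relabeled to its level. The unit then follows down links to the open exit, because all residual chords and drains on its way lead upward.

This uses fewer than $2|V|$ changes. Finally, make the up links wide. There are fewer than $2|V|$ of them. □

### 4.2 The Forced Walk

Starting from $C(\beta)$, we make the following changes.

*Step 1.* Open the exit of $y_b$ by $q$, and inject $q$ at the hub.

*Step 2.* Open the exit of $v_1$ by $(2k-1)q$, and inject $(2k-1)q$ at $a_{w,D-1}$.

We call the injected excess the *carrier*. A push on a wide link moves all of it. The amounts that it sends over chords and drains are *parcels*. Parcels may merge, and the carrier absorbs any parcel that it reaches.

The *current drain* of a column is its drain whose head is one lower than the foot, if there is one. A side $X$ is *ready* if the following hold:

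- Within each side, all heights exceed the levels by the same amount.
- The hub is one higher than the tops of $X$.
- Every chord is residual only out of its end in $X$, and that end is one lower than the other.

A *lift* of a ready side is the following walk of the carrier, performed for columns $i=1,\dots,w$ in turn.

- **L1.** Descend from the hub to the foot of column $i$.
- **L2.** Fill the current drain, if there is one and it is not full.
- **L3.** If $i=1$, move to the collector, raise it by 2, and return.
- **L4.** Climb the column. At each node, raise the node by 2, push one unit over each of its chords, and take the up link.

A lift raises its side by 2, reverses all chords, and delivers $g$ units to every column of the other side. After a lift of $a$, side $b$ is ready. After a lift of $b$, all tops are one higher than the hub. The carrier's next operation at the hub then raises the hub by 2, and side $a$ is ready.

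**Lemma 4.** *Under every schedule, Steps 1 and 2 make the carrier perform $2k$ lifts, numbered $0,\dots,2k-1$, of sides $a$ and $b$ alternately. Parcels cause no relabels. The units delivered in lift $m\ge1$ enter the ramp at $v_{2\lceil m/2\rceil+1}$.*

*At the end, each side node has height $\beta+2k$ plus its level, the hub has height $\beta+2k+D-1$, and the ramp heights are unchanged. All chords are empty, all drains and exits are full, and no node is active.*

**Proof:** In $C(\beta)$, side $a$ is ready after at most one relabel of the hub. Before a column is first climbed, its drains are empty and lead to nodes higher than its foot. After $t\ge1$ climbs, its foot has height $\beta+2t+2$ and its current drain leads to $v_{2t+1}$. This drain exists except after the last lift of $b$, when nothing more is delivered.

We use induction on the number of operations. Along with the stated walk, we maintain two properties.

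- **P1.** Every parcel is on the ramp, at $y_b$ (in Step 1 only), or in a column that has received units and has not been climbed since. No parcel is at a top of side $a$. If the carrier is descending a column, all parcels in that column are below it.
- **P2.** If a column has a current drain, its lower drains are full and its higher drains are empty. Each unit that it has received since its last climb is in one of its parcels, has crossed the current drain, or has been absorbed by the descending carrier. The current drain carries nothing else.

*Operations on parcels.* Consider a parcel in a column. Before the column began to receive units, none of its chords was residual in the outgoing direction. A chord that has become residual did so by a push from a higher node. Hence no chord is admissible. By P1 and the heights along the walk, the up link also leads to a higher node. Away from the foot, the parcel therefore takes the down link.

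At the foot, the parcel takes the current drain. It fits entirely, by P2, because the column receives only $g$ units between climbs. The only parcels without a current drain are those of lift 0. They move to $y_b$ and leave through its exit, which has room for exactly these $q$ units.

On the ramp, every drain that carries flow leads back to a higher foot, and the up link also leads upward. A parcel therefore moves down. The exit of $v_1$ has room for $(2k-1)q$ units, the total capacity of the drains.

Thus a parcel always has an admissible link, and its moves preserve P1 and P2.

*Operations on the carrier.* At the hub, the first admissible link leads to the next column of the side being lifted. In this column the chords and up links lead upward, so the carrier performs L1. When it reaches the foot, it has absorbed every parcel left in the column.

If there is a current drain, the column has received exactly $g$ units since its last climb. By P2, the remaining capacity of the drain equals the amount just absorbed. So the carrier performs L2 and is left with the amount that it had at the hub. If there is no current drain, we are in lift 0 or 1, and the column had no parcels.

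For $i=1$, the first admissible link now leads to the collector. Its exit is saturated; for $y_b$, this is because Step 1 has ended. All feet of the side are one higher than the collector. So the carrier raises the collector by 2 and returns to the first foot, which is L3. For $i>1$, the collector has already been raised.

The carrier now stands at a node whose wide neighbors and chord neighbors are all one higher. Any residual drain also leads upward. The node is therefore raised by exactly 2. Its chords become admissible and come first in its list, so each receives one unit. The up link comes next and precedes the drains. The same situation recurs at each node up to the top, which gives L4.

The carrier thus loses exactly $g$ units per column. In Step 1 it runs out with the last chord push of lift 0, at $a_{w,D-1}$. Step 2 resumes the walk from that node. The carrier then runs out with the last chord push of lift $2k-1$, at $b_{w,D}$. The remaining parcels leave as described above, and the stated final state follows. □

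### 4.3 Restoring the Network

To repeat the walk, we must raise the ramp and empty the drains. Five more changes do both.

*Step 3.* Open the exit of $y_a$ by $kq$ and that of $y_b$ by $(k-1)q$. Inject $(2k-1)q$ at $v_1$.

*Step 4.* Open the exit of $v_1$ by 1, and inject 1 at $v_3$.

**Lemma 5.** *Under every schedule, Steps 3 and 4 lead from the final state of Lemma 4 to $C(\beta+2k)$.*

**Proof:** All feet have height $F=\beta+2k+2$. We claim that the carrier makes $k$ round trips on the ramp. In trip $t$ it climbs from $v_1$, raises each node by 2, empties the drains into $v_{2k+3-2t}$, and descends again.

When the climbing carrier is about to raise $v_j$ in trip $t$, that node has height $\beta+j+2t-2$, and its ramp neighbors are one higher. If drains into $v_j$ are still full, then $j\le2k+3-2t$, so $h(v_j)\le F-1$. The exit of $v_1$ is saturated throughout Step 3. Hence $v_j$ is raised by exactly 2.

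Its full drains now become admissible in reverse precisely when $j=2k+3-2t$, in which case $h(v_j)=F+1$. They precede the wide links, so the carrier empties them before moving on. During the descent, only down links are admissible. This proves the claim as long as the carrier is nonzero.

Each emptied drain leaves a parcel at a foot. The residual drains of that foot have been emptied, so they lead to nodes of height at least $F+1$. Its chords and up link also lead upward. The parcel therefore moves to the collector and leaves, with no relabel. These parcels exactly fill the two opened exits.

The carrier runs out at $v_3$ in trip $k$. The unit of Step 4 completes this trip and leaves through the exit of $v_1$. The ramp has now risen by $2k$, and all drains are empty. □

### 4.4 Counting the Operations

**Lemma 6.** *Under the slotted schedule, Step 2 takes at least $(2k-1)q$ slots and at least $2k^2q$ pushes.*

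**Proof:** The carrier makes $(2k-1)q$ chord pushes, at most one per slot.

Define the *phase* of the carrier or of a parcel, at the start of slot $t$, as $t$ plus the height of its node. A parcel descends by exactly 1 in each slot until it exits, so its phase is constant. The phase of the carrier never decreases. A chord push gives the new parcel the carrier's old phase, and increases the carrier's phase by 1.

By induction, all parcels have distinct phases, each smaller than that of the carrier. Thus no parcel merges with another or is absorbed. By Lemma 4, each of the $q$ units of lift $m\ge1$ is then pushed separately from at least $m+1$ ramp nodes. The number of pushes is at least
$$q\sum_{m=1}^{2k-1}(m+1)\ge2k^2q.\qquad\square$$

**Theorem 2.** *At every density, there is a graph with fixed link orders for which the following holds. For every $n\ge5|V|$, there are initial capacities and a sequence of at most $n$ capacity increases such that:*

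*(a) under every schedule, RIPR performs $\Omega(n|V||E|)$ saturating pushes;*

*(b) under the slotted schedule, RIPR performs $\Omega(n|V|^2|E|)$ pushes and takes $\Omega(n|V||E|)$ slots.*

*All capacities are integers bounded by a polynomial in $n$ and $|V|$.*

**Proof:** Take $w=\lceil M/N\rceil$, $D=\lceil N/w\rceil+2$ and $k=N$. Then
$$|V|=2w(D-1)+2k+6=\Theta(N),\qquad q=\Theta(M),\qquad |E|=\Theta(q+kw+|V|)=\Theta(M).$$

Apply Lemma 3, and then repeat Steps 1–4. A cycle uses nine changes, so $\lfloor n/45\rfloor=\Omega(n)$ cycles can be completed. Each cycle has $2kq$ chord pushes, all saturating. This gives (a), and Lemma 6 gives (b).

It remains to check the source and the wide links. The initial height $|V|$ of $s$ exceeds every level. Each cycle begins with an effective change, which raises $s$ by at least $2|V|$, while $\beta$ grows by only $2k$ per cycle. So $s$ is always the highest node. Each push moves at most $2kq$ units, and Theorem 1 bounds the number of pushes. A polynomial capacity therefore suffices for the wide links. □

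By Theorem 1, both bounds in (b) are tight at every density, and (a) is tight when $|E|=\Theta(|V|^2)$. The construction also applies to a single run of the classical algorithm.

**Corollary 1.** *At every density, there is a network with polynomial integer capacities and fixed link orders on which the push-relabel algorithm, started with exact distances to $r$ and $h(s)=|V|$, performs $\Omega(|V||E|)$ saturating pushes under every node selection rule.*

**Proof:** Delete the collectors, and make all up links and $(v_1,r)$ wide. Keep only an entrance of capacity $(2k-2)q$ to the hub and one of capacity $g$ to each foot of side $a$.

The distance to $r$ is the level for a ramp node, and the level plus 2 for a column node or the hub. This is the situation at the start of lift 2 with $\beta=0$, when the parcels of lift 1 are at the feet. The proof of Lemma 4, with L3 omitted, forces the remaining $2k-2$ lifts. All heights other than $h(s)$ stay below $|V|$. □

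Thus, in this setting, no selection rule makes $o(|V|^3)$ pushes on all dense graphs. The smaller counts of flow operations in [2] are obtained by modifying the algorithm itself.

A variation shows that the bound of Theorem 1(a) can be spent on one change.

**Theorem 3.** *At every density and for every $n\ge5|V|$, there is an execution of RIPR with fixed link orders in which the $n$-th change is followed by $\Omega(n|V|^2|E|)$ pushes.*

**Proof:** Delete the ramp and the drains. Below each collector, attach a *tail* of $N$ nodes joined by wide links, with up links listed before down links. Move the exits to the ends of the tails, list them first, and shift the levels so that these ends have level 1. Add a link $(s,r)$ of capacity 0.

Produce $C(0)$ as in Lemma 3. Use all remaining changes but one to alternate $c_{sr}$ between 1 and 0. These changes are effective and activate no node. They raise $s$ to $\Omega(n|V|)$ above all other nodes. The last change injects $2q$ at the hub.

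After each chord push, let the schedule move the new parcel to the end of its tail and leave it there until the carrier arrives. The carrier performs lifts as in Lemma 4, with L2 omitted. In L3 it now descends the tail, absorbs any units left by the preceding lift, and raises each tail node and the collector by 2 on its way back. It recovers the $q$ units of each lift before spending the next $q$, so it never runs out.

The lifts continue while all nodes are below $s$. Since two lifts raise the network by 2, there are $\Omega(n|V|)$ of them. Each causes at least $qN$ pushes on a tail. □

## 5 A Lower Bound for Every Link Rule

We now fix the schedule and let the algorithm choose its links. We also let it choose push amounts and recompute heights at no cost.

### 5.1 Height-Guided Algorithms

Consider networks in which only links into $r$ change. Call a link *internal* if it is not incident with $s$ or $r$. An algorithm is *height-guided* if it starts from zero flow, respects the capacities, keeps nonnegative integer heights with $h(r)=0$, and behaves as follows.

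1. At initialization, and when the capacity of a saturated link increases, it saturates the links leaving $s$ and alters no other flow. It may then choose any heights satisfying two conditions: $h(u)\le h(v)+1$ on every internal residual link $(u,v)$, and $h(s)\ge h(u)+|V|-1$ for every $u$ with a residual link to $r$.
2. Afterwards, flow moves only when the schedule calls an active node $u$. If $u$ has admissible links, it chooses one and pushes any positive amount up to $\min(e(u),c_f(u,v))$. Otherwise it is relabeled.
3. At any time, it may raise any nodes other than $s$ and $r$, provided that no raised node ends more than one above the head of a residual link leaving it.
4. After a capacity decrease, it may proceed in any way that ends with no active node.

The choices may be random and may use global information. Rules 2 and 3 preserve the inequality $h(u)\le h(v)+1$ on internal residual links. We call this property *validity*.

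On these networks, RIPR is height-guided for every link rule. Its adaptations do not affect internal links, and Lemma 1 gives the condition on $h(s)$. Rule 1 permits resetting the heights to zero or to exact distances. Rule 3 permits global relabeling after every operation.

### 5.2 The Network and the Schedule

The notation of Section 4 is not used here. Let $w=\lceil\sqrt M\rceil$, $q=w^2$, $k=N$ and $L=5(k+2)$. Besides $s$ and $r$, the nodes are
$$x,\quad y,\quad a_1,\dots,a_w,\quad b_1,\dots,b_w,\quad v_0,\dots,v_L,\quad p_1,\dots,p_L,\quad u_1,\dots,u_k.$$

| Links | Capacity |
|---|---|
| All $(s,p_i)$, and all chords $(a_i,b_l)$ | 1 |
| All $(s,u_j)$ | $q$ |
| Drain $j$, for $1\le j\le k+2$: $(y,v_{5j})$ for odd $j$, and $(x,v_{5j})$ for even $j$ | $q$ |
| All $(p_i,v_L)$, $(v_i,v_{i-1})$, $(x,a_i)$ and $(b_l,y)$; $(u_j,x)$ for odd $j$, and $(u_j,y)$ for even $j$ | $kq+L+1$ |
| $(v_0,r)$ | Initially 1, then 0 and 1 alternately |

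The graph is acyclic and has $\Theta(N)$ nodes and $\Theta(M)$ links.

A *period* begins at initialization and whenever $(v_0,r)$ regains capacity 1. At its start, the nodes
$$p_1,\dots,p_L,\ u_1,\dots,u_k,\ v_0$$
are asleep. Whenever no awake node is active, the next node in this list wakes up. The schedule calls only awake nodes. The nodes $x$, all $a_i$, and $u_j$ for odd $j$ are *slow*, and the others are *fast*. A slow node is called only if no awake fast node is active. Remaining ties are broken by a fixed order. Let *stage $j$* run from the waking of $u_j$ to the next waking.

We may assume that the algorithm terminates after each change, since otherwise it performs infinitely many operations.

**Lemma 7.** *At the start of a period, only the links leaving $s$ carry flow.*

**Proof:** This is clear at initialization. Before any later period, $(v_0,r)$ has capacity 0 and no node is active. The excesses of the nodes other than $s,r$ are nonpositive, and their sum is the flow leaving $s$, which is nonnegative. So all these quantities are zero. The flow is then a circulation in an acyclic graph, and hence zero. □

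During a period, all nodes other than $s$ therefore have nonnegative excess. By acyclicity, no link carries more than $kq+L$, so the links of capacity $kq+L+1$ remain residual.

**Lemma 8.** *For $1\le j\le k$, stage $j$ fills drain $j$ and changes the flow on no other drain. It moves $q$ units to $v_0$.*

**Proof:** Let $\beta$ be the height of $v_0$ at the start of the period. While $v_0$ sleeps, its link to $r$ is residual, so Rule 3 cannot raise it above 1. Hence $\beta\le h(v_0)\le\beta+1$, and validity gives $h(v_i)\le\beta+i+1$.

As long as drains $k+1$ and $k+2$ are empty, validity also bounds the heights of all $p_i$ and $u_j$ by $\beta+L+3\le h(s)$. So no flow returns to $s$.

The units from $p_1,\dots,p_L$ therefore reach $v_0$ one after another. The $i$-th unit crosses $(v_i,v_{i-1})$ at a time when, by induction, $h(v_{i-1})\ge\beta+i-1$. Throughout the stages we thus have
$$\beta+i\le h(v_i)\le\beta+i+1\qquad(0\le i\le L).\tag{1}$$
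A node that has pushed on drain $i$ has height at least $\beta+5i+1$. By (1), flow never returns over a drain.

Assume that at the start of stage $j$ the earlier drains are full and the others are empty. Suppose that during this stage a node $z\in\{x,y\}$ makes a first push on a drain $i>j$. Just before this push, the awake nodes outside $\{v_0,\dots,v_L\}$ hold a total excess of $q$ minus the flow on drain $j$. Since $z$ is active, drain $j$ is residual.

We claim that $z$ has an internal residual path of length at most 3 to the tail of drain $j$. There are two cases in which $z$ is not itself this tail.

- *$j$ is odd and $z=x$.* Node $x$ has received at most $(j+1)q/2$ from the nodes $u_1,\dots,u_j$, and has drained $(j-1)q/2$. Since $e(x)>0$, it has sent less than $q$ toward the chords. Some chord $(a_t,b_l)$ is therefore unsaturated, and $x,a_t,b_l,y$ is a residual path.
- *$j$ is even and $z=y$.* Node $y$ has received at most $jq/2$ from $u_1,\dots,u_j$, and has drained $jq/2$. Since $e(y)>0$, some link $(b_l,y)$ carries flow. As excesses are nonnegative, so do some chord $(a_t,b_l)$ and the link $(x,a_t)$. Hence $y,b_l,a_t,x$ is a residual path.

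Validity and (1) now give
$$h(z)\le h(v_{5j})+4\le\beta+5(j+1)\le h(v_{5i}),$$
so the supposed push is impossible. At the end of the stage, no awake node has excess. All $q$ units have therefore crossed drain $j$ and reached $v_0$. □

**Theorem 4.** *At every density, there are an acyclic network with polynomial integer capacities and an asynchronous schedule with the following property. For every $n\ge0$, every height-guided algorithm performs $\Omega((n+1)|V|^2|E|)$ basic operations over $n$ changes that alternate one link between capacities 1 and 0. In particular, the worst-case cost of RIPR is $\Theta((n+1)|V|^2|E|)$ for every link rule.*

**Proof:** Consider an odd stage $j$. By Lemma 8, flow passes from slow nodes to fast nodes only over chords. Such a push moves at most one unit, and it occurs only when the awake fast nodes have no excess. These nodes therefore never hold more than one unit in total.

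During the stage, $q$ units cross each of the $5j$ links between $v_{5j}$ and $v_0$. This takes at least $5jq$ pushes. Summing over odd $j\le k$ gives at least $5qk^2/4=\Omega(N^2M)$ pushes per period. There are $\lfloor n/2\rfloor+1$ periods. Theorem 1 gives the matching upper bound for RIPR. □

The maximum flow in this network is never more than 1, so one augmenting path would suffice in each period. The cost comes from saturating all source links and forwarding the resulting excess without control over timing.

## 6 Conclusion

We showed that the bound of Hong and Prasanna can be improved by a factor of $n$ and by no more. With suitable link orders, the new bound is attained in synchronous slotted execution, and no schedule uses fewer than $\Omega(|V||E|)$ pushes per change over long sequences. Under an asynchronous schedule, the bound is attained by every link rule, even with exact heights.

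Several questions remain. Our bounds for the best schedule match only on dense graphs. The lower bounds also do not cover an algorithm that controls both the schedule and the link rule. Finally, both constructions use many links of finite capacity. In the store-and-gather problems of [8] only the nodes have capacities, and a good link rule may do better on those networks.
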